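\documentclass[11pt]{article}
\usepackage{fullpage,booktabs,mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{openquestion}{Open Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}

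\begin{document}

\title{When Does VC Dimension Determine\\ the Round Complexity of On-Demand Sampling?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the number of sampling rounds needed for agnostic Multi-Distribution Learning (MDL) depends on the hypothesis class. Consider learners that reach accuracy $\eps$ on $k$ distributions with the near-optimal $\tO((d+k)/\eps^2)$ samples. When $\eps\ge k^{-1/4}$, we prove that $\widetilde\Theta(1/\eps)$ rounds are necessary and sufficient for \emph{every} class of VC dimension $d\ge k$. Haghtalab, Montasser and Qiao asked whether polylogarithmically many rounds suffice; the answer is no, and no class is an exception. We then show that the threshold $k^{-1/4}$ is sharp. For $d\ge\poly(k/\eps)$, we learn the class of all functions on $d$ points in $\tO(k^{1/4})$ rounds, whereas halfspaces in $\mathbb{R}^d$ need $\tOm(\min\{k^{1/3},1/\eps\})$ rounds. Thus VC dimension, which always determines the sample complexity of MDL, determines its round complexity down to $\eps\approx k^{-1/4}$ and no further.
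\end{abstract}

\section{Introduction}

A learner that gathers its own data can look at one batch before deciding where the next should come from. In multi-distribution learning~\cite{BHPQ17,HJZ22}, where one predictor must do well on each of $k$ distributions, this freedom can save a factor of $k$. For a class of VC dimension $d$, fixing all sample sizes in advance costs about $dk/\eps^2$ samples, and sampling on demand costs only $\tO((d+k)/\eps^2)$~\cite{ZZCDL24}. The price is that data must be collected in many sequential rounds.

Haghtalab, Montasser and Qiao~\cite{HMQ25} began a systematic study of this price. In the agnostic setting they reached the near-optimal sample complexity in $\tO(\sqrt k)$ rounds. They also proved polynomial lower bounds in an abstract optimization model, and asked whether MDL itself can be solved in $\polylog(k/\eps)$ rounds.

These results describe a hypothesis class by its VC dimension alone. For sample complexity this loses nothing, as all classes of the same dimension cost the same up to logarithmic factors. For rounds there is no such guarantee. The realizable lower bound of~\cite{HMQ25}, for example, is proved for parity functions, and a hard instance built from a special class may say little about the class that a learner actually uses. We therefore ask:
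\begin{quote}\centering\emph{does every hypothesis class need many rounds? And is the number of rounds a function of the VC dimension?}\end{quote}

\paragraph{Our Contributions and Results}
The \emph{round complexity} of a class is the number of rounds needed to learn it agnostically from $\tO((d+k)/\eps^2)$ samples. The \emph{tabular class} consists of all binary functions on $d$ points.

\begin{thm}\label{thm:main}
Let $d\ge k\ge2$, and let $\eps$ be at most a small absolute constant.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\eps\ge k^{-1/4}$, every class of VC dimension $d$ has round complexity $\widetilde\Theta(1/\eps)$.
\item If $\eps\le k^{-1/4}$, every such class has round complexity $\tOm(k^{1/5})$, and homogeneous halfspaces in $\mathbb{R}^d$ have round complexity $\tOm(\min\{k^{1/3},1/\eps\})$. The tabular class has round complexity $\tO(k^{1/4})$, provided that $d\ge(k/\eps)^{C}$ for an absolute constant $C$.
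\end{enumerate}
\end{thm}

The lower bounds hold against all learners, including improper, randomized and computationally unbounded ones. Taking $d=k$ and $\eps=k^{-1/4}$ in part~(a) answers Open Question~1 of~\cite{HMQ25} in the negative, for every class at once. Part~(b) shows that the range of part~(a) cannot be extended. As soon as $\eps$ is polynomially smaller than $k^{-1/4}$, two standard classes of the same dimension have polynomially different round complexities.

Both parts come from the fact that on a finite domain, it takes far fewer samples to detect that two distributions are related than to learn either of them. Our tabular algorithm benefits from this, because it anticipates conflicts between distributions that it has barely sampled. Our lower bound for arbitrary classes must work on a shattered set, so it has to defeat such detection, and it does so by moment matching. The two arguments meet at the exponent $1/4$. Table~\ref{tab:results} lists the underlying tradeoffs.

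\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Class & Sample Complexity & Rounds & Reference\\
\midrule
Every class & $\tO((d+k)/\eps^2)$ & $O(\log(k)/\eps^2)$ & \cite{ZZCDL24}\\
Every class & $\tO((d+k)/\eps^2)$ & $\tO(\sqrt k)$ & \cite{HMQ25}\\
\midrule
Every class & $\tO((d+k)/\eps^2)$ & $O(\log(k)/\eps)$ & Proposition~\ref{prop:upper}\\
Every class & $\tOm\big(dk/(r^3\eps)+dk/(r^5\eps^2)\big)$ & $r$ & Theorem~\ref{thm:every}\\
Tabular & $\tO\big(d/\eps^2+dk/(r^4\eps^2)+\poly(k/\eps)\big)$ & $\tO(r)$ & Theorem~\ref{thm:tabular}\\
Halfspaces & $\tOm\big(dk/(r^3\eps^2)\big)$ & $r$ & Theorem~\ref{thm:half}\\
\bottomrule
\end{tabular}
\caption{Tradeoffs for agnostic MDL. The lower bounds assume $d\ge k$ and $r=O(1/(\eps\log k))$. The tabular upper bound assumes $r\le1/\eps$.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{Multi-Distribution Learning}
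The realizable problem is due to Blum, Haghtalab, Procaccia and Qiao~\cite{BHPQ17}. The agnostic sample complexity was determined in~\cite{HJZ22,ZZCDL24,Pen24}. The closest work to ours is~\cite{HMQ25}. Its agnostic lower bounds concern Optimization via On-Demand Sampling (OODS), a model in which the learner sees only a restricted first-order oracle. We know of no published super-logarithmic round lower bound for agnostic MDL itself. Hanashiro, Shetty and Jaillet~\cite{HSJ26} used moment matching for a different purpose in MDL, namely a sample lower bound under Massart noise.

\paragraph{Power of Adaptivity in Learning and Beyond}
Limited adaptivity has been studied for bandits~\cite{AAAK17}, submodular maximization~\cite{BS18} and convex optimization~\cite{Nem94}. Chains of constraints that must be uncovered one at a time appear in~\cite{Nem94} and in the OODS instances of~\cite{HMQ25}. We combine such a chain with pointer chasing~\cite{NW93}.

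\paragraph{Testing versus Learning}
Kong and Valiant~\cite{KV18} showed that the best achievable loss can sometimes be estimated from too few samples to achieve it. Matching the moments of Poisson mixtures is the standard way to limit such estimators~\cite{Val11,WY16}. The two terms in Theorem~\ref{thm:every} mirror the two regimes of tolerant testing found by Canonne, Jain, Kamath and Li~\cite{CJKL22}.

\section{Preliminaries}

\paragraph{Multi-Distribution Learning (MDL)}
Let $\calH\subseteq\{\pm1\}^{\calX}$ have VC dimension $d$, and let $D_1,\dots,D_k$ be unknown distributions on $\calX\times\{\pm1\}$, with $k\ge2$. We identify a randomized predictor with its expected label $g:\calX\to[-1,1]$, and write
\[
\cor(g,D)\coloneqq\Ex_{(x,y)\sim D}[y\,g(x)],\qquad \err(g,D)\coloneqq\frac{1-\cor(g,D)}2 .
\]
In each round, the learner chooses how many new samples to draw from each $D_i$, based on all earlier rounds. On every instance, with probability at least $0.99$, it must output $g$ such that
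\[
\max_{i}\err(g,D_i)\le\OPT+\eps,\qquad\text{where }\OPT\coloneqq\inf_{h\in\calH}\max_i\err(h,D_i).
\]
Its sample complexity is a worst-case bound on the total number of samples.

\paragraph{Additional Notation}
We write $\err(h,S)$ for the error on a dataset $S$. The symbols $\tO,\tOm,\widetilde\Theta$ hide $\polylog(d,k,1/\eps)$ factors. We set $\Lambda\coloneqq C_0\ln(4dk/\eps)$ for a sufficiently large constant $C_0$; constants hidden in $O(\cdot)$ do not depend on $C_0$.

\section{Sample-Adaptivity Tradeoff for Every Class}

\subsection{Overview of Upper Bound}

\begin{prop}\label{prop:upper}
Every class of VC dimension $d$ can be learned in $O(\log(k)/\eps)$ rounds with $\tO((d+k)/\eps^2)$ samples.
\end{prop}

The learner repeatedly picks the hypothesis whose largest empirical error is smallest. Such a hypothesis can fail on $D_i$ only by overfitting to the sample from $D_i$. The amount of overfitting is a nonnegative loss whose weighted average is $O(\eps)$. We can therefore reweight with a constant step size, as in Clarkson's algorithm~\cite{Cla95}, instead of step size $\eps$. The proof is in Appendix~\ref{app:upper}.

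\subsection{Overview of Lower Bound}

\begin{thm}\label{thm:every}
There is a constant $c>0$ such that the following holds. Let $\calH$ be any class of VC dimension $d\ge k$, and let $1\le r\le c/(\eps\log k)$. Every $r$-round learner for $\calH$ has sample complexity at least
\[
\frac{1}{\polylog(d)}\left(\frac{dk}{r^3\eps}+\frac{dk}{r^5\eps^2}\right).
\]
\end{thm}

\paragraph{A Hidden Chain}
Split a shattered set into $m\approx r$ blocks, and put a random sign pattern on each. Consider a chain of $m$ distributions whose labels have bias $\gamma\approx m\eps$. The $l$-th distribution rewards agreement with pattern $l$ and penalizes agreement with pattern $l-1$. Fitting one pattern then forces the predictor to fit the next, so a successful predictor must fit the last one. We hide this chain among about $k/m$ parallel chains. The others differ only in that nothing forces their first pattern.

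If the learner could identify the successor of a distribution only by sampling heavily from one of the two, it would face pointer chasing. On a shattered set, however, it has a shortcut. Two distributions that share a pattern have a large inner product, and this shows up in collisions long before the pattern can be learned.

\paragraph{Hiding the Links}
We route the chains through $2\times2$ \emph{switches}, each of which connects two incoming distributions to two outgoing ones in one of two ways. A small fraction of the points receive extra probability mass, chosen so that the two settings have the same low-degree moments. The total extra mass must be $O(\eps)$, so that the chain still transmits its constraint. This makes the heavy points about $m$ times more biased than the others, and they determine how many samples a switch can withstand. The proof is in Appendix~\ref{app:lower}.

\section{Separating Classes of the Same Dimension}

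\subsection{Overview of Upper Bound}

\begin{thm}\label{thm:tabular}
For every integer $1\le r\le1/\eps$, the tabular class on $d$ points can be learned in $\tO(r)$ rounds, in time $\poly(d,k,1/\eps)$, with sample complexity
\[
\tO\left(\frac d{\eps^2}+\frac{dk}{r^4\eps^2}+\poly(k/\eps)\right).
\]
\end{thm}

For $r\approx1/\eps$, the term $dk/(r^4\eps^2)$ matches Theorem~\ref{thm:every}.

\paragraph{Technical Overview}
We simulate a game between a player who weights the distributions and a player who chooses the predictor. As in~\cite{ZZCDL24,HMQ25}, the weights stay below slowly growing \emph{caps}. We start a new round whenever the caps have grown by $1/r$. Within a round, only about a $1/r$ fraction of the weight then goes to unforeseen distributions, and a small reserve of samples provides a noisy but unbiased gradient for that part.

This gradient is too noisy to learn from directly. Our main learner therefore runs gradient ascent on each point separately and updates only once per round, after accurate samples have arrived. To pay for the delay, we add a correction that is \emph{linear} in the noisy gradients. Linearity makes the noise harmless. It also makes the corrections telescope, so their total is bounded while the cumulative gradient is small. Once the cumulative gradient at a point is large, we hand that point to a slow learner that tolerates the noise. Letting one update pay for the regret of another is the principle behind linear coupling~\cite{AO17}.

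The correction needs room inside $[-1,1]$. We create this room with a logarithmic barrier, and work in phases that each reduce the optimality gap by a constant factor. The algorithm and its analysis are in Appendix~\ref{app:tabular}.

\subsection{Overview of Lower Bound}

\begin{thm}\label{thm:half}
There is a constant $c>0$ such that, for $d\ge k$ and $1\le r\le c/(\eps\log k)$, every $r$-round learner for homogeneous halfspaces in $\mathbb{R}^d$ has sample complexity $\Omega\big(dk/(r^3\eps^2\log^4k)\big)$.
\end{thm}

The network of chains is the same, but halfspaces admit a better switch. We label sparse vectors by a noisy parity of a secret sign vector. As in Daniely's hardness reduction~\cite{Dan16}, this parity correlates with a majority, which is a halfspace. The labels are indistinguishable from pure noise until there are nearly enough samples to recover the secret. See Appendix~\ref{app:half}.

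\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an $r$-round learner that uses $\tO(d/\eps^2)$ samples. Unless $r=\tOm(1/\eps)$, Theorem~\ref{thm:every} gives $r=\tOm((k\eps)^{1/3}+k^{1/5})$, and for halfspaces Theorem~\ref{thm:half} gives $r=\tOm(k^{1/3})$. Since $(k\eps)^{1/3}\ge1/\eps$ when $\eps\ge k^{-1/4}$, all the lower bounds follow. The upper bounds are Proposition~\ref{prop:upper} and Theorem~\ref{thm:tabular} with $r=\lfloor k^{1/4}\rfloor$.
\end{proof}

\section{Discussion}

A learner for any class also solves the tabular problem on a shattered set, so the tabular class is the easiest class of its dimension. We have shown that for large $d$, its round complexity at the hardest accuracy is $\widetilde\Theta(k^{1/4})$, and that halfspaces are polynomially harder.

Our bounds are not tight for all parameters. When $\eps$ is far below $k^{-1/4}$, the tabular round complexity lies between $\tOm((k\eps)^{1/3}+k^{1/5})$ and $\tO(k^{1/4})$. If the lower bound is the truth, then a smaller $\eps$, with its larger sample budget, can require fewer rounds.

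\begin{openquestion}
For $\eps\le k^{-2/5}$ and $d\ge\poly(k/\eps)$, is the round complexity of the tabular class $\tO(k^{1/5})$?
\end{openquestion}

It also remains open to find a parameter that replaces VC dimension below the threshold. The switches of Definition~\ref{def:switch} suggest that it should measure the difficulty of a testing problem.

\appendix

\section{Upper Bound for Every Class}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
It suffices to reach error $\OPT+4\eps$. Let $T\coloneqq\lceil\ln(k)/\eps\rceil$ and $N\coloneqq\lceil(d+k)\Lambda^3/\eps^2\rceil$. Start with empty datasets $S_i$ and scores $\widehat C_{0,i}=0$. Iteration $t\in[T]$ takes two rounds:
\begin{enumerate}[leftmargin=*]
\item Let $w_t$ be the probability vector with $w_{t,i}\propto\exp(\max_{0\le s<t}\widehat C_{s,i})$. Extend each $S_i$, if necessary, to size $\lceil N(w_{t,i}+1/k)\rceil$. Choose $h_t\in\calH$ that minimizes $\max_i\err(h_t,S_i)$.
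\item Draw a fresh set $S_i'$ of size $\lceil T\Lambda\rceil$ from each $D_i$, and set $\widehat C_{t,i}=\widehat C_{t-1,i}+\err(h_t,S_i')-\err(h_t,S_i)$.
\end{enumerate}
The output is $\frac1T\sum_th_t$.

Define $C_{t,i}$ in the same way as $\widehat C_{t,i}$, with $D_i$ in place of $S_i'$. Let $S_i^{n}$ denote the first $n$ training samples from $D_i$. With probability at least $0.99$, the following all hold.
\begin{itemize}[leftmargin=*]
\item $|\widehat C_{t,i}-C_{t,i}|\le1$ for all $t$ and $i$, by Azuma's inequality.
\item A fixed $\eps$-optimal hypothesis has error at most $\OPT+2\eps$ on every $S_i^n$ with $N/k\le n\le3N$, by Hoeffding's inequality. Hence $\err(h_t,S_i)\le\OPT+2\eps$ in every iteration.
\item For all $h\in\calH$ and $n_1,\dots,n_k\in\{0,\dots,3N\}$,
\[
\sum_{i:\,n_i>0}n_i\big(\err(h,D_i)-\err(h,S_i^{n_i})\big)\le\sqrt{(d+k)\Lambda\textstyle\sum_in_i}.
\]
This is the VC inequality for independent samples, with a union bound over $(3N+1)^k$ vectors.
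\end{itemize}

Let $W_{t,i}\coloneqq\exp(\max_{s\le t}C_{s,i})$ and $W_t\coloneqq\sum_iW_{t,i}$. Then $w_{t,i}$ is within a factor $e^2$ of $W_{t-1,i}/W_{t-1}$. Since $W_{t,i}$ is nondecreasing in $t$,
\[
\sum_i\max_{s\le t}\frac{W_{s,i}}{W_s}\le1+\sum_{s=1}^t\frac{W_s-W_{s-1}}{W_s}\le1+\ln\frac{W_t}k.
\]
We show by induction that $W_t\le ke^{\eps t}$. If this holds at $t-1$, the last display gives $\sum_i|S_i|=O(N\log k)$ in iteration $t$. Let $o_i\coloneqq\max\{\err(h_t,D_i)-\err(h_t,S_i),0\}$. Applying the third property with $n_i=|S_i|$ if $o_i>0$ and $n_i=0$ otherwise, we get
\[
\sum_iw_{t,i}o_i\le\frac1N\sum_i|S_i|o_i\le\frac{\eps}{15}.
\]
Because $W_{t,i}\le(1+2o_i)W_{t-1,i}$, it follows that $W_t\le(1+2e^2\eps/15)W_{t-1}\le e^\eps W_{t-1}$.

Therefore $C_{T,i}\le\ln k+\eps T\le2\eps T$, and the output has error at most $\OPT+4\eps$ on each $D_i$. The learner stops if its datasets would exceed the $O(N\log k)$ bound, so it always uses $O(N\log k+kT^2\Lambda)$ samples.
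\end{proof}

\section{Lower Bounds for Agnostic MDL}\label{app:lower}

Learning a single distribution already takes $\Omega(d/\eps^2)$ samples~\cite[Chapter~5]{AB99}. For a large constant $C_1$, we may therefore assume that $k\ge C_1r^3$ in Theorem~\ref{thm:half}, and that $k\ge C_1r^3\log^{16}d$ in Theorem~\ref{thm:every}.

\paragraph{Roadmap}
Lemma~\ref{lem:pointer} is a query lower bound for following a path through a network of switches. Lemma~\ref{lem:reduction} transfers it to MDL, given a way to hide the setting of a switch from a small sample. We then build such switches on a shattered set and for halfspaces.

\subsection{Pointer Chasing in a Switching Network}

Let $q$ be the largest integer with $(2rq+1)2^q\le k$, and set
\[
W\coloneqq2^q,\qquad m\coloneqq2rq,\qquad\gamma\coloneqq40m\eps.
\]
Then $6\le q\le\log_2k$ and $rW=\Omega(k/\log k)$. For a small enough constant $c$, we also have $\gamma\le0.1$.

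The network has layers $0,\dots,m$ of \emph{wires}, each indexed by $\{0,1\}^q$. Between layers $l-1$ and $l$ lie $W/2$ switches. Each takes two wires that differ only in coordinate $l\bmod q$, and adds its \emph{setting} $\sigma\in\{0,1\}$ to that coordinate. The settings are independent and uniform. \emph{The path} is the one that begins at the all-zero wire of layer $0$, which we call the \emph{start wire}.

\begin{lem}\label{lem:pointer}
Suppose that an algorithm queries the settings of at most $rW/100$ switches in $r$ rounds, and then lists at most $W/16$ wires of layer $m$. The list contains the end of the path with probability less than $1/4$.
\end{lem}

\begin{proof}
We may assume that the algorithm is deterministic. Divide the switch layers into $2r$ \emph{segments} of $q$ layers each. From a given entry wire, there are $W$ routes through a segment, one for each exit wire. A route is \emph{clean} if it avoids all switches queried so far.

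\paragraph{Extra Information}
We maintain a \emph{current} segment, initially the first. After answering a round of queries, we reveal all settings in the current segment and examine the subsequent segments in order. If at least $W/2$ routes from the path's entry wire are clean and the true route is clean, we announce this and make that segment current. Otherwise we \emph{skip} the segment: we reveal its settings and examine the next one. We give up if no segment remains.

At the start of each round, conditioned on everything revealed, the exit wire of the current segment is uniform over at least $W/2$ values. It is also independent of the settings in later segments. For any values of those settings, exactly two exit wires lead to a given later switch. Hence each switch beyond the current segment lies on the path with conditional probability at most $4/W$.

\paragraph{Control the Number of Skips}
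Call a query \emph{lucky} if its switch is on the path and is beyond the current segment when the query is made. The expected number of lucky queries is at most $r/25$.

When a segment is examined, each clean route from its entry wire is the true route with conditional probability $1/W$. If fewer than $W/2$ routes are clean, the true route is thus unclean with probability more than $1/2$. In either case, the probability of a skip is at most twice the probability that the true route is unclean. An unclean true route contains the switch of a lucky query, and each segment is examined at most once. So the expected number of skips is at most $2r/25$.

We give up only after at least $r$ skips, which happens with probability at most $0.08$. Otherwise, the end of the path is conditionally equal to any given wire with probability at most $2/W$. The success probability is therefore at most $0.08+1/8<1/4$.
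\end{proof}

\subsection{From Switches to MDL Instances}

\begin{defn}[Switch]\label{def:switch}
An \emph{$n$-hiding switch} on a set $\calX'$ specifies, for each $\sigma\in\{0,1\}$, a random tuple of four distributions $P_0,P_1,Q_0,Q_1$ on $\calX'\times\{\pm1\}$ and two \emph{witnesses} $h_0,h_1:\calX'\to\{\pm1\}$. Let $P_0',P_1'$ come from an independent tuple with any setting. With probability at least $1-k^{-3}$, the following must hold for both $a\in\{0,1\}$:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $|\cor(g,P_a)+\cor(g,Q_{a\oplus\sigma})|\le\eps$ for every $g:\calX'\to[-1,1]$.
\item $|\cor(h_a,P_a)-\gamma|\le\eps$, and $|\cor(h_a,P)|\le\eps$ for each $P\in\{P_{1-a},P_0',P_1'\}$.
\end{enumerate}
In addition, we require:
\begin{enumerate}[label=(S\arabic*),leftmargin=*,start=3]
\item Draw the tuple, and then $n$ samples from each of its four distributions. The laws of these samples under $\sigma=0$ and $\sigma=1$ are within total variation distance $1/(100k)$.
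\end{enumerate}
\end{defn}

\begin{lem}\label{lem:reduction}
Suppose that $\calX$ contains disjoint blocks $\calX_1,\dots,\calX_m$, each with an $n$-hiding switch, and $65$ further points. Suppose that $\calH$ realizes every labeling that equals some witness on each block and is arbitrary on the $65$ points. Then every $r$-round learner for $\calH$ has sample complexity $\Omega(nk/\log k)$.
\end{lem}

\begin{proof}
Identify $64$ of the extra points with $\{0,1\}^6$, and call the remaining point $z$. Let $R_\alpha$ be the distribution supported on $z$ with $\Ex[y]=\alpha$. For a wire index $u$ and $x\in\{0,1\}^6$, let $\chi_u(x)\coloneqq(-1)^{\sum_{j\le6}u_jx_j}$.

\paragraph{The Instance}
Each switch between layers $l-1$ and $l$ independently draws a tuple on $\calX_l$ according to its setting. It assigns $P_a$ to its incoming wire, and $Q_a$ to its outgoing wire, whose switched coordinate equals $a$. Each wire then defines a distribution $(Q+P+R)/3$ as follows.
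\begin{itemize}[leftmargin=*]
\item $Q$ comes from the switch that the wire leaves. In layer $0$, we take $Q=R_0$.
\item $P$ comes from the switch that the wire enters. For wire $u$ of layer $m$, we take $x$ uniform on $\{0,1\}^6$ and $\Ex[y\mid x]=\gamma\chi_u(x)$.
\item $R=R_0$ for the start wire, and $R=R_\gamma$ for all other wires.
\end{itemize}
We add copies of $R_\gamma$ to reach $k$ distributions. By a union bound, with probability at least $0.99$, (S1) and (S2) hold for all switches and all pairs of switches in the same layer. Assume this in the next paragraph.

\paragraph{Accurate Predictors Reveal the End of the Path}
Let $u^\star$ be the end of the path. Choose $h^\star\in\calH$ that equals $1$ on $z$ and $\chi_{u^\star}$ on $\{0,1\}^6$. On each block, let it equal the witness of the input through which the path enters its switch. The correlations of $h^\star$ with $(Q,P,R)$ are at least
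\[
(0,\ \gamma-\eps,\ 0),\qquad(-\gamma-2\eps,\ \gamma-\eps,\ \gamma),\qquad(-2\eps,\ -\eps,\ \gamma)
\]
for the start wire, the other wires on the path, and the wires off the path, respectively. Each triple sums to at least $\gamma-3\eps$. A predictor $g$ with worst-case error at most $\OPT+\eps$ therefore satisfies, on every wire,
\[
\cor(g,Q)+\cor(g,P)+\cor(g,R)\ge\gamma-9\eps.
\]
Let $x_l$ be the value of $\cor(g,P)$ for the path's wire in layer $l$. Then $x_0\ge\gamma-9\eps$, and (S1) gives $x_l\ge x_{l-1}-10\eps$. Hence $x_m\ge\gamma/2$, which means that $\Ex_x[g(x)\chi_{u^\star}(x)]\ge1/2$. By Parseval's identity, at most four of the $64$ characters have this property. So $g$ determines a list of at most $W/16$ wires that contains $u^\star$. Overall, the learner produces a correct list with probability at least $0.98$.

\paragraph{Simulation by Queries}
For each switch, draw the first $n$ samples from its four distributions in advance, and call them its \emph{preview}. Now change the experiment. Draw each preview from its law under setting $0$, regardless of the true setting. Then draw the tuple from its conditional law given the true setting and the preview (arbitrarily, if this is undefined). By (S3), the success probability falls by at most $0.01$.

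A query algorithm can simulate the modified experiment exactly. It generates all previews by itself and uses them to answer requests. In the round in which the total number of samples requested from a wire first exceeds $n$, it queries the switches at the two ends of that wire. It can then generate their tuples and any further samples. A learner with $N$ samples thus yields an algorithm with $r$ rounds, at most $2N/n$ queries, and success probability at least $0.97$. Lemma~\ref{lem:pointer} gives $2N/n>rW/100=\Omega(k/\log k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}

Divide a shattered set into $65$ points and $m$ blocks of size $b\coloneqq\lfloor(d-65)/m\rfloor$. For a large constant $C_2$, set
\[
L\coloneqq\lceil4\log_2d\rceil+20,\qquad B\coloneqq C_2mL^{12},\qquad\delta\coloneqq\frac1{1000m},\qquad p\coloneqq\frac\delta B.
\]
Let $\pi_\sigma$ be the law of $(s_0,s_1,-s_\sigma,-s_{1-\sigma})$, where $s_0,s_1$ are independent uniform signs. The next lemma shows that a rare heavy component can mask the difference between $\pi_0$ and $\pi_1$.

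\begin{lem}\label{lem:moments}
There are distributions $\tau_0,\tau_1$ on $[0,B]^4$ such that the two mixtures $\mu_\sigma\coloneqq(1-p)\pi_\sigma+p\tau_\sigma$ give the same expectation to every polynomial of degree at most $L$.
\end{lem}

\begin{proof}
Let $f$ be such a polynomial. Norms are taken under the uniform probability measure on $[0,B]^4$. Markov's inequality for polynomials states that $\|\partial_jf\|_\infty\le(2L^2/B)\|f\|_\infty$. Consequently, $|f|\ge\|f\|_\infty/2$ on a subcube of side $B/(16L^2)$ that contains a maximizer of $|f|$. This gives $\|f\|_\infty\le2(16L^2)^4\|f\|_1$.

Both $\pi_0$ and $\pi_1$ have mean zero and are supported on $\{\pm1\}^4$. Expanding $f$ around the origin and applying Markov's inequality repeatedly,
\[
\Big|\Ex_{\pi_0}f-\Ex_{\pi_1}f\Big|\le2\sum_{j\ge2}\frac{(8L^2/B)^j}{j!}\|f\|_\infty\le O(L^{12}/B^2)\,\|f\|_1\le2p\|f\|_1.
\]
The last step uses $pB^2=C_2L^{12}/1000$. By the Hahn--Banach theorem, there is a function $\psi:[0,B]^4\to[-1,1]$ such that, for all these $f$, the uniform average of $f\psi$ equals $-\frac{1-p}{2p}(\Ex_{\pi_0}f-\Ex_{\pi_1}f)$. Taking $f=1$ shows that $\psi$ has mean zero. Let $\tau_\sigma$ have density $1+(-1)^\sigma\psi$.
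\end{proof}

\paragraph{The Switch}
Draw uniform sign vectors $s_0,s_1$ on the block, and take the witnesses $h_a=s_a$. Independently for each point $x$, let
\[
(u_0,u_1,v_0,v_1)(x)=(s_0,s_1,-s_\sigma,-s_{1-\sigma})(x)
\]
with probability $1-p$. Otherwise, draw this vector from $\tau_\sigma$ and call $x$ \emph{heavy}. The vectors are then i.i.d.\ with law $\mu_\sigma$.

For a function $u$ with values in $[-1,B]$, let $P[u]$ give $(x,+1)$ and $(x,-1)$ probabilities proportional to $1+2\gamma u(x)$ and $1$, respectively. Set $P_a=P[u_a]$ and $Q_a=P[v_a]$. Writing $\avg$ for the average over the block, we have
\[
\cor(g,P[u])=\frac{\gamma\avg(ug)}{1+\gamma\avg(u)}.
\]

\paragraph{Properties (S1) and (S2)}
Since $d\ge C_1r^3\log^{16}d$, both $pb$ and $\delta^2b$ exceed a large multiple of $\log k$. By Chernoff bounds, the following holds for both tuples with probability at least $1-k^{-3}$. There are at most $2pb$ heavy points, and all four sign vectors and their pairwise products have averages in $[-\delta,\delta]$.

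Then $\avg|u_a-s_a|$ and $\avg|v_{a\oplus\sigma}+s_a|$ are at most $2p(B+1)\le3\delta$. It follows that, for every $g$, both $\cor(g,P_a)$ and $-\cor(g,Q_{a\oplus\sigma})$ are within $6\gamma\delta$ of $\gamma\avg(s_ag)$. As $12\gamma\delta<\eps$, this proves (S1) and (S2).

\paragraph{Property (S3)}
Let $t\coloneqq(1+2\gamma B)/(64\gamma^2B^2)$ and $n\coloneqq\lfloor tb/2\rfloor$. For each of the four distributions $P[u]$, generate independent Poisson numbers of copies of $(x,+1)$ and $(x,-1)$, with means $t(1+2\gamma u(x))$ and $t$. In random order, these are i.i.d.\ samples from $P[u]$, and their number is Poisson with mean at least $tb\ge pb$. Except with probability $1/(400k)$, all four distributions yield at least $n$ samples. It thus suffices to bound the total variation distance between the Poisson counts by $1/(200k)$.

The counts with label $-1$ do not depend on $\sigma$. At a single point, the four counts with label $+1$ have the product Poisson law $\mathsf{P}_\lambda$, where $\lambda\in\mathbb{R}^4$ is an affine image of a draw from $\mu_\sigma$. Let $\Delta$ be the difference between the two laws of $\lambda$. Put $a\coloneqq t(1+2\gamma B)$ and $\mathbf a\coloneqq(a,a,a,a)$. Summing the exponential series gives
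\[
\sum_{z\in\mathbb{N}^4}\frac{\mathsf{P}_\lambda(z)\mathsf{P}_{\lambda'}(z)}{\mathsf{P}_{\mathbf a}(z)}=e^{K(\lambda,\lambda')},\qquad\text{where }K(\lambda,\lambda')\coloneqq\frac{\ip{\lambda-\mathbf a}{\lambda'-\mathbf a}}a.
\]
We have $|K|\le4(4t\gamma B)^2/a=1$. By Lemma~\ref{lem:moments}, $K^j$ integrates to zero against $\Delta\otimes\Delta$ for every $j\le L$. By Cauchy--Schwarz,
\[
\left(\sum_z\Big|\int\mathsf{P}_\lambda(z)\,d\Delta\Big|\right)^2\le\iint e^K\,d\Delta\,d\Delta\le4\sum_{j>L}\frac1{j!}\le2^{3-L}.
\]
Over the $b$ independent points, the total variation distance is at most $b\,2^{(1-L)/2}\le1/(200k)$.

The switch is therefore $n$-hiding for
\[
n=\Omega\left(\frac b{\gamma B}+\frac b{\gamma^2B^2}\right)\ge\frac1{\polylog(d)}\left(\frac d{r^3\eps}+\frac d{r^5\eps^2}\right),
\]
and Lemma~\ref{lem:reduction} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:half}}\label{app:half}

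Let the blocks be $m$ disjoint coordinate subspaces of dimension $b\coloneqq\lfloor(d-65)/m\rfloor$, with the origin removed. Let the extra points be $65$ further basis vectors. Halfspaces can be chosen independently on these pieces. Since $d\ge k\ge C_1r^3$, we have $b\ge\max\{\sqrt k,m\}$.

\paragraph{The Switch}
Draw $21$ independent uniform pairs $(j_i,\xi_i)\in[b]\times\{\pm1\}$, and let $x=\sum_i\xi_ie_{j_i}$. For $s\in\{\pm1\}^b$, let $\chi_s\coloneqq\prod_i\xi_is_{j_i}$. The halfspace $h_s(x)=\sign\ip sx$ is the majority of the same $21$ signs. The top Fourier coefficient of this majority is $\kappa\coloneqq\binom{20}{10}2^{-20}>0.17$. Hence, with $\rho\coloneqq\ip s{s'}/b$,
\[
\Ex[\chi_s\chi_{s'}]=\rho^{21},\qquad\Ex[h_s(x)\chi_{s'}]=\kappa\rho^{21}.
\]
Let $\alpha\coloneqq\gamma/\kappa\le1$, and draw uniform $s_0,s_1\in\{\pm1\}^b$. Under $P_a$, the label has mean $\alpha\chi_{s_a}$ given the pairs. Let $Q_{a\oplus\sigma}$ be $P_a$ with its label flipped, and take $h_{s_a}$ as the witness.

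Property (S1) is immediate. Two independent secrets satisfy $|\rho|\le b^{-1/4}$ except with probability $2e^{-\sqrt b/2}$. Since $\gamma b^{-21/4}\le\eps$, this proves (S2).

\paragraph{Property (S3)}
Let $n\coloneqq\lfloor b/(8\alpha^2)\rfloor$, and reveal the pairs behind each sample. Compare the $2n$ samples that share a secret with $2n$ samples whose labels are uniform. Their chi-squared divergence is
\[
\Ex_{s,s'}(1+\alpha^2\rho^{21})^{2n}-1\le\Ex e^{b|\rho|^{21}/4}-1\le\big(e^{b^{-17/4}}-1\big)+e^{-\sqrt b/8}\Ex e^{3b\rho^2/8}=O(b^{-17/4}).
\]
Here we split according to whether $|\rho|\le b^{-1/4}$, and use the sub-Gaussian bound $\Ex e^{3b\rho^2/8}\le2$. Under either setting, all the samples are thus within total variation distance $O(b^{-17/8})=O(k^{-17/16})$ of the same law, which proves (S3). Lemma~\ref{lem:reduction} with $n=\Omega(d/(m^3\eps^2))$ gives the theorem. \qed

\section{Upper Bound for the Tabular Class}\label{app:tabular}

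We prove Theorem~\ref{thm:tabular}. If $d<r$, a single round of $\tO(dk/\eps^2)\le\tO(k/\eps^3)$ samples suffices, so assume that $d\ge r$.

Let $\calX=[d]$ and $\eta_i(x)\coloneqq D_i(x,+1)-D_i(x,-1)$, so that $\cor(g,D_i)=\ip{\eta_i}g$. Write $\eta_w\coloneqq\sum_iw_i\eta_i$ and $\val(g)\coloneqq\min_i\ip{\eta_i}g$. Fix a maximizer $h$ of $\val$ over $[-1,1]^d$, and let $v^\star\coloneqq\val(h)$. It suffices to find $g\in[-1,1]^d$ with $\val(g)\ge v^\star-2\eps$. The quantity
\[
Z(g)\coloneqq\frac1d\sum_x\left[\frac{1+h(x)}{1+1/r+g(x)}+\frac{1-h(x)}{1+1/r-g(x)}\right]
\]
is small when $g$ is rarely close to an endpoint of $[-1,1]$ that $h$ avoids.

\paragraph{Light Points}
We first draw $\lceil\Lambda d\rceil$ samples from the uniform mixture of the $D_i$. A point is \emph{light} if its empirical frequency is below $r/d$. At most $d/r$ points are not light. By a Chernoff bound, with probability at least $0.999$, every light point has mass at most $4r/d$ under the mixture, and hence at most $4rk/d$ under each $D_i$. We assume this from now on.

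\begin{lem}[One phase]\label{lem:phase}
Let $G\in[\eps,1]$ and $\bar g\in[-1,1]^d$ satisfy $\val(\bar g)\ge v^\star-G$ and $Z(\bar g)\le5\Lambda^2$. With probability $1-O(\Lambda^{-2})$, Algorithm~\ref{alg:phase} returns $g\in[-1,1]^d$ with $\val(g)\ge v^\star-0.6G$ and $Z(g)\le5\Lambda^2$. It always uses $O(r\Lambda^3)$ rounds and $\tO(d/\eps^2+dk/(r^4\eps^2)+\poly(k/\eps))$ samples.
\end{lem}

The hypotheses hold for $\bar g=0$ and $G=1$. Theorem~\ref{thm:tabular} follows by running $O(\log(1/\eps))$ phases.

\subsection{The Algorithm}

Operations on functions of $x$ are pointwise. Set
\[
N\coloneqq\frac{d\Lambda^{10}}{\eps^2},\quad T\coloneqq r\left\lceil\frac{k^2\Lambda^{10}}{\eps^6}\right\rceil,\quad\lambda\coloneqq\frac G{\Lambda^2},\quad R\coloneqq\frac{rG}{8d\Lambda^3},\quad\nu\coloneqq\frac R\Lambda,\quad s\coloneqq1-|\bar g|,\quad\beta\coloneqq\frac{rs}{8R},
\]
and $\omega_t\coloneqq1+t/T+1/r$.

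The algorithm takes $T$ \emph{steps}, grouped into \emph{epochs}. It maintains a running sum $S_t$, a correction $U_t$, caps $c\in\mathbb{R}^k$ and a probability vector $w_t$. The gradient at step $t$ is
\[
\theta_t\coloneqq\frac{\eta_{w_t}+\rho_t}T,\qquad\text{where }\rho_t\coloneqq\frac\lambda d\left(\frac1{\omega_{t-1}+S_{t-1}}-\frac1{\omega_{t-1}-S_{t-1}}\right).
\]
The barrier term $\rho_t$ is known. We estimate $\theta_t$ twice, each time replacing every $\eta_i$ by its empirical version on unused samples. Let $c^0$ denote the caps at the start of the epoch.
\begin{itemize}[leftmargin=*]
\item The \emph{early estimate} $\hat\theta_t$ is formed during step $t$. It uses $m_{t,i}\coloneqq\big\lceil\frac NT\big(c^0_i+(c_i-c_i^0)/r^2\big)\big\rceil$ samples from $D_i$.
\item The \emph{late estimate} $\tilde\theta_t$ is formed after the epoch has ended. It uses $\lceil Nw_{t,i}/T\rceil$ samples from $D_i$.
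\end{itemize}

Each point $x$ has a retirement time $e(x)$, and is \emph{active} at step $t$ if $t\le e(x)$. Call $x$ \emph{regular} if it is light and $s(x)\ge32/r$. Regular points start with $e(x)=\infty$. Every other point has $e(x)=0$ and $u(x)\coloneqq\sign\bar g(x)$, where $\sign0=1$.

\begin{alg}[One phase]\label{alg:phase}
Set $S_0=p=\bar g$, $\Theta_0=U_0=0$, and $c_i=1/k$ for all $i$. For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*]
\item For each $i$, let $A_{t-1,i}$ be the empirical estimate of $\ip{\eta_i}{S_{t-1}+U_{t-1}}$ on $\lceil\Lambda T^2/\lambda^2\rceil$ unused samples.
\item Let $w_{t,i}\propto c_i^{-1}e^{-A_{t-1,i}/\lambda}$. While some $w_{t,i}>c_i$, double that $c_i$ and recompute $w_t$. If now $\|c\|_1>\Lambda^3$, abort.
\item Start a new epoch if $t=1$, if the current epoch has had $T/r$ steps, or if $\|c-c^0\|_1>1/r$. In that case, set $c^0=c$. Also add $\beta(x)\sum_{t'}\tilde\theta_{t'}(x)$ to each $p(x)$ and project the result onto $[-1,1]$, where $t'$ ranges over the steps of the finished epoch at which $x$ was active.
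\item Form $\hat\theta_t$ and set $\Theta_t=\Theta_{t-1}+\hat\theta_t$.
\item For each active $x$, set
\[
\phi_t(x)=p(x),\qquad U_t(x)=U_{t-1}(x)+\frac{2\beta(x)}r\,\hat\theta_t(x).
\]
If $|\Theta_t(x)|\ge R$, retire $x$ by setting $e(x)=t$ and $u(x)=\sign\Theta_t(x)$.
\item For each inactive $x$, set $U_t(x)=U_{t-1}(x)$ and
\[
\phi_t(x)=\tanh\frac{u(x)R/4+\Theta_t(x)-\Theta_{e(x)}(x)}\nu.
\]
\item Set $S_t=S_{t-1}+\phi_t/T$.
\end{enumerate}
Output $g=(S_T+U_T)/2$.
\end{alg}

\paragraph{Rounds and Samples}
There are at most $r+r\Lambda^3+1$ epochs, and each needs one round. The $\tO(\poly(k/\eps))$ samples for Line~1 are requested at the outset. At the start of an epoch, we request the samples for the late estimates of the previous epoch; these total at most $N+kT$.

In the same round, we refill a reserve of unused samples from each $D_i$ to size $\lceil\frac Nr(c_i^0+r^{-3})\rceil+T$. This covers all early estimates in the epoch. Reserved samples are not inspected before use, so leftovers remain fresh. The early estimates consume at most $N\Lambda^3+kT$ samples in total, and at most $N\Lambda^3/r+Nk/r^4+2kT$ are left over at the end. This proves the resource bounds in Lemma~\ref{lem:phase}.

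\subsection{Basic Estimates}

Let $\tau\le T$ be the number of completed steps. For the analysis, we also form late estimates for the final epoch, and we let $A_T$ be exact.

\paragraph{Deterministic Bounds}
Since $|\phi_t|\le1$, both $\omega_t+S_t$ and $\omega_t-S_t$ are nondecreasing in $t$ and lie in $[s+1/r,5]$. Hence
\begin{equation}\label{eq:rho}
|\rho_t|\le\frac\lambda{d(s+1/r)},\qquad\|\hat\theta_t\|_1\le\frac{2r}T.
\end{equation}
At a light point, $|\eta_i|\cdot2\beta/r\le K\coloneqq8k\Lambda^3/G$. Our choice of $T$, together with $r\le1/\eps$ and $\eps\le G$, gives
\begin{equation}\label{eq:K}
K^2r^2/T\le64\lambda^2.
\end{equation}

\paragraph{Variances}
Let $\Delta_i\coloneqq c_i-c_i^0$. By Cauchy--Schwarz, $w_{t,i}^2\le c_i^2\le(c_i^0+\Delta_i/r^2)(c_i^0+r^2\Delta_i)$. Therefore
\[
\frac1{T^2}\sum_i\frac{w_{t,i}^2}{m_{t,i}}\le\frac{\Lambda^3+r}{TN}\le\frac VT,\qquad\text{where }V\coloneqq\frac{2r\Lambda^3}N.
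\]
Given the past, $\hat\theta_t-\theta_t$ has mean zero. Moreover, for every $f$ determined by the past,
\begin{equation}\label{eq:var}
\Ex\|\hat\theta_t-\theta_t\|_2^2\le\frac VT,\qquad\Ex\ip{\hat\theta_t-\theta_t}f^2\le\frac VT\|f\|_\infty^2.
\end{equation}
The same statements hold for $\tilde\theta_t$, with $1/N$ in place of $V$.

\paragraph{The Correction Is Bounded}
Each sample enters $\hat\theta_t$ with weight $w_{t,i}/(Tm_{t,i})\le r^2/N\le8R/\Lambda^7$, where we use $r\eps\le1$. The total weight that lands on a light point in one step has mean at most $4rk/(dT)\le R/20$. By a Chernoff bound, it exceeds $R/2$ with probability at most $2^{-\Lambda^7/16}$. Also, $|\rho_t|/T\le R/2$.

With probability $1-O(\Lambda^{-2})$, we thus have $|\hat\theta_t(x)|\le R$ for all $t$ and all light $x$. Then $|\Theta_t(x)|\le2R$ whenever $x$ is active. Since $U_t(x)=\frac{s(x)}{4R}\Theta_{\min\{t,e(x)\}}(x)$, it follows that
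\begin{equation}\label{eq:good}
|U_t|\le s/2\qquad\text{and}\qquad|S_t+U_t|\le1+t/T.
\end{equation}
By Hoeffding's inequality, except with a further probability $O(\Lambda^{-2})$, every $A_{t,i}$ is then accurate to within $\lambda/T$.

\subsection{Regret of the Predictor}

Define
\[
\Reg\coloneqq\sum_{t\le\tau}\Big(\ip{\theta_t}{h-\phi_t}-\ip{\eta_{w_t}}{U_t-U_{t-1}}\Big).
\]

\begin{lem}\label{lem:regret}
With probability $1-O(\Lambda^{-2})$, we have $\Reg\le G/10$.
\end{lem}

\begin{proof}
Fix a point $x$, drop it from the notation, and let $e\coloneqq\min\{e(x),\tau\}$. We first bound the following proxy for its contribution to $\Reg$:
\[
\Reg'(x)\coloneqq\sum_{t\le e}\tilde\theta_t(h-\phi_t)-\frac{2\beta}r\sum_{t\le e}\eta_{w_t}\theta_t+\sum_{e<t\le\tau}\hat\theta_t(h-\phi_t).
\]

\paragraph{Inactive Steps}
Suppose that $e<\tau$. The function $\Phi(y)\coloneqq\nu\ln(2\cosh(y/\nu))$ is convex and satisfies $|y|\le\Phi(y)\le|y|+\nu e^{-2|y|/\nu}$. With $y_t\coloneqq uR/4+\Theta_t-\Theta_e$, we have $\phi_t=\Phi'(y_t)$, and so $\hat\theta_t\phi_t\ge\Phi(y_t)-\Phi(y_{t-1})$. Summing, and using $\exp(-\Lambda/2)\le1/r$,
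\begin{equation}\label{eq:inactive}
\sum_{e<t\le\tau}\hat\theta_t(h-\phi_t)\le h(y_\tau-y_e)-\Phi(y_\tau)+\Phi(y_e)\le\frac R4|u-h|+\frac\nu r.
\end{equation}

\paragraph{Active Steps}
Suppose that $x$ is regular. Let $a_j$ and $\tilde a_j$ be the sums of $\theta_t$ and $\tilde\theta_t$ over the steps $t\le e$ in epoch $j$. The standard analysis of projected gradient ascent gives, for every $v\in[-1,1]$,
\[
\sum_{t\le e}\tilde\theta_t(v-\phi_t)\le\frac{(v-\bar g)^2}{2\beta}+\frac\beta2\sum_j\tilde a_j^2\le\frac{(v-\bar g)^2}{2\beta}+\frac{\beta T}r\sum_{t\le e}\theta_t^2+Y,
\]
where $Y\coloneqq\beta\sum_j(\tilde a_j-a_j)^2$. The second step uses the fact that an epoch has at most $T/r$ steps.

The middle term is the cost of the delay, and the correction cancels it. Indeed, $2\eta_{w_t}\theta_t=2(T\theta_t-\rho_t)\theta_t\ge T\theta_t^2-\rho_t^2/T$, and~\eqref{eq:rho} gives $\beta\rho_t^2/r\le G/(\Lambda d)$. Therefore
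\begin{equation}\label{eq:active}
\sum_{t\le e}\tilde\theta_t(v-\phi_t)-\frac{2\beta}r\sum_{t\le e}\eta_{w_t}\theta_t\le\frac{(v-\bar g)^2}{2\beta}+\frac G{\Lambda d}+Y.
\end{equation}

If $e=\tau$, we apply~\eqref{eq:active} with $v=h$. Otherwise $u\Theta_e\ge R$, and we apply it with $v=u$. Let $\xi\coloneqq|\sum_{t\le e}(\tilde\theta_t-\hat\theta_t)|$. Since $\beta\ge4/R$, we have
\[
\frac{(u-\bar g)^2-(h-\bar g)^2}{2\beta}\le\frac R2|u-h|\qquad\text{and}\qquad(u-h)\sum_{t\le e}\tilde\theta_t\ge(R-\xi)|u-h|.
\]
After adding~\eqref{eq:inactive}, the terms that involve $|u-h|$ sum to $(\xi-R/4)|u-h|\le2\xi^2/R$. In both cases,
\begin{equation}\label{eq:point}
\Reg'(x)\le\frac{(h-\bar g)^2}{2\beta}+\frac G{\Lambda d}+\frac\nu r+Y+\frac{2\xi^2}R.
\end{equation}

\paragraph{Summing over Points}
Let $\zeta\coloneqq|\sign\bar g-h|/(s+1/r)$, so that $\sum_x\zeta(x)\le dZ(\bar g)\le5d\Lambda^2$. At a regular point,
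\[
\frac{(h-\bar g)^2}{2\beta}\le\frac{4R}r\cdot\frac{2(|\sign\bar g-h|+s)}s\le\frac{4R}r(4\zeta+2).
\]
For the other points we use~\eqref{eq:inactive}. Those with $s<32/r$ satisfy $|u-h|\le33\zeta/r$, and at most $d/r$ points remain. Since $Rd/r=G/(8\Lambda^3)$, combining these bounds with~\eqref{eq:point} gives
\[
\sum_x\Reg'(x)\le O(G/\Lambda)+\sum_x\big(Y(x)+2\xi(x)^2/R\big).
\]

\paragraph{Control the Noise}
Whether step $t$ is executed, and whether $x$ is active at step $t$, are determined before either estimate of $\theta_t$ is drawn. By~\eqref{eq:var} and the orthogonality of martingale increments,
\[
\Ex\sum_xY(x)\le\frac r{8RN},\qquad\Ex\sum_x\xi(x)^2\le4V.
\]
The difference $\Reg-\sum_x\Reg'(x)$ consists of three sums over pairs $(t,x)$.
\begin{itemize}[leftmargin=*]
\item The sum of $(\theta_t-\tilde\theta_t)(h-\phi_t)$ over active pairs is a martingale with variance at most $4/N$.
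\item The sum of $\frac{2\beta}r\eta_{w_t}(\theta_t-\hat\theta_t)$ over active pairs is a martingale whose increments are at most $2K/T$. By~\eqref{eq:K}, its variance is $O(\lambda^2)$.
\item The last is the sum of $(\theta_t-\hat\theta_t)(h-\phi_t)$ over inactive pairs. Let $\phi_t^0$ be the value that $\phi_t$ would take if $\hat\theta_t$ were equal to $\theta_t$. With $\phi_t^0$ in place of $\phi_t$, the sum is a martingale with variance at most $4V$. Since $|\phi_t-\phi_t^0|\le|\hat\theta_t-\theta_t|/\nu$, the replacement changes the sum by at most $V/\nu$ in expected absolute value.
\end{itemize}
Each of $r/(RN)$, $V/\nu$, $\sqrt V$ and $\lambda$ is $O(G/\Lambda^2)$; for $\sqrt V$ we use $r\le d$. Thus $\Reg$ is at most $O(G/\Lambda)$ plus a nonnegative random variable with mean $O(G/\Lambda^2)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase}}

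Assume that~\eqref{eq:good} holds, that every $A_{t,i}$ is accurate to within $\lambda/T$, and that $\Reg\le G/10$. We track two potentials.

\paragraph{The Soft Minimum}
Let $M(A,c)\coloneqq-\lambda\ln\sum_ic_i^{-1}e^{-A_i/\lambda}$. Each cap stays in $[1/k,2]$, so $M$ is within $O(\lambda\Lambda)$ of $\min_iA_i$.

Doubling $c_i$ in Line~2 multiplies the sum inside the logarithm by $1-w_{t,i}/2\le1-c_i/2$. It therefore increases $M$ by at least $\lambda/2$ times the increase in $\|c\|_1$. This plays the role of the trajectory bound of~\cite{ZZCDL24}.

By Hoeffding's lemma, replacing $A_{t-1}$ by $A_t$ increases $M$ by at least
\[
\ip{w_t}{A_t-A_{t-1}}-\frac{\|A_t-A_{t-1}\|_\infty^2}{2\lambda}.
\]
By~\eqref{eq:rho}, $\|A_t-A_{t-1}\|_\infty=O(Kr/T)$, so the quadratic terms sum to $O(\lambda)$ by~\eqref{eq:K}. The estimation errors in the linear terms also sum to $O(\lambda)$. With $c$ denoting the final caps, we obtain
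\begin{equation}\label{eq:softmin}
\val(S_\tau+U_\tau)\ge\val(\bar g)+\sum_{t\le\tau}\Big\langle\eta_{w_t},\frac{\phi_t}T+U_t-U_{t-1}\Big\rangle+\frac\lambda2\|c\|_1-O(\lambda\Lambda).
\end{equation}

\paragraph{The Barrier}
Let
\[
B_t\coloneqq\frac\lambda d\sum_x\big[\ln(\omega_t+S_t)+\ln(\omega_t-S_t)\big],\qquad Z_t\coloneqq\frac1d\sum_x\left[\frac{1+h}{\omega_t+S_t}+\frac{1-h}{\omega_t-S_t}\right].
\]
Step $t$ increases $\omega\pm S$ by $(1\pm\phi_t)/T$. Using $\ln(1+y)\ge y-y^2/2$ for $y\ge0$,
\[
B_t-B_{t-1}\ge\frac\lambda TZ_{t-1}+\frac1T\ip{\rho_t}{\phi_t-h}-\frac{4\lambda r^2}{T^2}.
\]
Moreover, $B_\tau-B_0\le2\lambda\ln(5r)=O(\lambda\Lambda)$.

\paragraph{Putting Everything Together}
We sum the last display over $t$, combine it with~\eqref{eq:softmin}, and use $\ip{\eta_{w_t}}h\ge v^\star$. This gives
\[
\val(S_\tau+U_\tau)\ge\val(\bar g)+\frac\tau Tv^\star+\frac\lambda2\|c\|_1+\frac\lambda T\sum_{t=0}^{\tau-1}Z_t-\Reg-O(\lambda\Lambda).
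\]
Since $\val(\bar g)\ge v^\star-G$ and $\lambda\Lambda=G/\Lambda$, it follows that
\begin{equation}\label{eq:final}
\val(S_\tau+U_\tau)\ge\Big(1+\frac\tau T\Big)v^\star-1.2G+\frac\lambda2\|c\|_1+\frac\lambda T\sum_{t=0}^{\tau-1}Z_t.
\end{equation}
By~\eqref{eq:good}, the left-hand side is at most $(1+\tau/T)v^\star$. We draw three conclusions.

First, $\|c\|_1\le2.4\Lambda^2<\Lambda^3$. The algorithm therefore does not abort, and $\tau=T$.

Second, $g\in[-1,1]^d$ by~\eqref{eq:good}, and halving~\eqref{eq:final} gives $\val(g)\ge v^\star-0.6G$.

Third, $Z_t$ is nonincreasing, so $Z_T\le1.2G/\lambda=1.2\Lambda^2$. Since $2\pm S_T\ge s\ge2|U_T|$, we have $1+1/r\pm g\ge(\omega_T\pm S_T)/4$. Hence $Z(g)\le4Z_T\le5\Lambda^2$. \qed

\end{document}
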